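# Fourth-Root Rates for Joint Estimation of Precision Matrices in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral norm estimation of the precision matrices of several subpopulations whose combined graph has $s$ nonzero off-diagonal entries and maximum degree $d$. Saegusa and Shojaie (2016) obtained the rate $\sqrt{s\log p/n}$ under coordinatewise exponential or polynomial tails. The best rate available for any method, even for well-conditioned Gaussian models, is $\min\{\sqrt s,d\}\sqrt{\log p/n}$. We show that this is not optimal. Under the conditions of Saegusa and Shojaie, we construct an estimator whose rate is never slower than theirs. For well-conditioned matrices and exponential tails, it replaces $\sqrt s$ by $(sd)^{1/4}$, up to a logarithm. A polynomial gain remains with any number of moments above four. For Gaussian data with $n\gtrsim s\log^2p$ and $d\le p^{1/2-\gamma}$, we determine the minimax rate up to constants. Its square is $n^{-1}\{d\log p+d^2\log(1+\sqrt{s\log p/d^3})\}$. The estimators require a combinatorial search.

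## 1 Introduction

Many multivariate procedures take an estimated precision matrix as input, and their accuracy depends on its error in spectral norm. When the dimension $p$ exceeds the sample size $n$, this error is controlled through sparsity. Two measures of sparsity are in common use: the number $s$ of nonzero off-diagonal entries, and the maximum degree $d$ of the associated graph.

Rothman et al. (2008) obtained the rate $\sqrt{(s+1)\log p/n}$ for a penalized likelihood estimator. Rates proportional to $d\sqrt{\log p/n}$ were proved by Ravikumar et al. (2011) under irrepresentability, and by Cai et al. (2011) under a bound on the matrix $\ell_1$ norm. Sun and Zhang (2013) obtained this rate for Gaussian data under a bound on the spectrum. Cai et al. (2016) showed that the factor $d$ is unavoidable when the total number of edges is unrestricted.

For data from $K$ related subpopulations, joint estimators were developed by Guo et al. (2011) and Danaher et al. (2014), and more recently, with Frobenius norm guarantees, by Zhao et al. (2024). Saegusa and Shojaie (2016, Theorem 1) proved that their Laplacian shrinkage estimator, LASICH, satisfies

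$$\sum_{k=1}^K\|\hat\Omega^{(k)}-\Omega_0^{(k)}\|_2=O_P\left(\sqrt{\frac{\lambda_\Theta^4(s+1)\log p}{n}}\right),\tag{1}$$

where $\lambda_\Theta$ bounds the spectral norms of the inverse correlation matrices. Their result needs neither irrepresentability nor normality, and restricts only the tails of individual coordinates.

Taken together, these results give $\min\{\sqrt s,d\}\sqrt{\log p/n}$, and we know of no better general bound. Each term is sharp when it reflects the only constraint, so one might expect their minimum to be sharp as well.

In this paper, we show that the minimum is too large by a polynomial factor when $d^{1+\epsilon}\le s\le d^{3-\epsilon}$. We first improve (1) under the distributional assumptions for which it was proved. We then find the exact Gaussian minimax rate, including its logarithmic factors. The improvement comes from new estimators, not from a new analysis of LASICH, and these estimators are not computationally efficient.

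Section 2 defines the estimator, and Section 3 states the results. Section 4 discusses computation and open questions. All proofs are in the Appendix.

## 2 Model and Estimator

### 2.1 Problem Setup

We observe $n$ independent labelled vectors in $\mathbb R^p$. Each belongs to subpopulation $k$ with probability $\pi_k>0$, and then has covariance matrix $\Sigma_0^{(k)}$ and precision matrix $\Omega_0^{(k)}$. The number $K$ and the probabilities $\pi_k$ are fixed, and the means are unknown. Write $\Psi_0^{(k)}$ for the correlation matrices, and put

$$\lambda_\Psi=\max_k\|\Psi_0^{(k)}\|_2,\qquad \lambda_\Theta=\max_k\|(\Psi_0^{(k)})^{-1}\|_2 .$$

Both quantities are at least one.

The *graph* of a $K$-tuple of matrices joins $i\ne j$ if some member has a nonzero $(i,j)$ entry. Let $d_1,\dots,d_p$ be the degrees in the true graph. Let $s=\max\{1,\sum_jd_j\}$, and let $d\ge1$ be any upper bound on $\max_jd_j$.

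We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $A_j$ for the $j$th column. The Euclidean norm is $\|x\|$. The letters $C,c$ denote positive constants that may depend on $K$, the $\pi_k$ and the constants in the assumptions.

### 2.2 The Sparsest Compatible Estimator

Within subpopulation $k$, of size $n_k$, form the $N=\lfloor n_k/2\rfloor$ differences $\tilde X_l=(X_{2l}-X_{2l-1})/\sqrt2$. Clip each coordinate to $[-T,T]$, call the result $W_l$, and set $S^{(k)}=N^{-1}\sum_lW_lW_l^T$.

Fix $\rho>0$, $\ell\ge1$ and $\theta\in[0,1]$. A positive definite matrix $\Omega=\Sigma^{-1}$ is *compatible* with $S$ if $\|S-\Sigma\|_\infty\le\rho$ and

$$|x^T(S-\Sigma)x|\le\delta\left\{x^T\Sigma x+(\ell\rho/\delta)^{2/(1+\theta)}\|x\|_1^2\right\}\quad\text{for all }x\in\mathbb R^p,\ \delta\in(0,1].\tag{2}$$

Consider the tuples whose $k$th member is compatible with $S^{(k)}$ for every $k$, and whose graph has maximum degree at most $d$. Our estimator $\hat\Omega$ is any such tuple with the fewest edges. If there is none, we return identity matrices. No knowledge of $s$, $\lambda_\Theta$ or $\lambda_\Psi$ is needed, and $d=p$ is always allowed.

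### 2.3 Connections to Other Estimators

The entrywise constraint is the constraint in the dual of the graphical lasso (Banerjee et al., 2008). Constraint (2) also excludes errors that are small in each entry but accumulate along a direction of moderate $\ell_1$ norm. Inequalities of this form are familiar as restricted eigenvalue bounds (Loh and Wainwright, 2012; Rudelson and Zhou, 2013).

Cai et al. (2015) used a search over submatrices to improve on thresholding for spiked covariance matrices, where the signal is assumed to lie in a small submatrix. The closest work to ours is Cai and Wu (2020). They showed that a row- and column-sparse matrix of small stable rank has a sparse approximate singular vector. From this they derived a fourth-root rate for *detecting* a sparse matrix, in a class where the optimal estimation rate is still that of thresholding. Lemma 2(iii) below applies the same principle to the difference of two candidate precision matrices.

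## 3 Theoretical Properties

Let $\xi$ denote any centered and standardized coordinate of any subpopulation.

**Condition 1 (Exponential tails).** $\mathbb Ee^{t\xi}\le e^{c_1^2t^2/2}$ for all $t\in\mathbb R$.

**Condition 2 (Polynomial tails).** $\mathbb E|\xi|^q\le c_2$ for a fixed $q\ge4$.

**Condition 3 (Bounded variance).** All coordinate variances lie in $[c_3,c_4]\subset(0,\infty)$.

**Condition 4 (Sample size).** $n\ge C\lambda_\Theta^2s\log p$ for a sufficiently large $C$.

Up to constants, these follow from the assumptions behind (1), which also require $n\gtrsim\lambda_\Theta^4s\log p$ and, for polynomial tails, polynomial growth of $p$. With sufficiently large constants $C_T$ and $C_\rho$, we take $\rho=C_\rho\sqrt{\log p/n}$ and

$$(\theta,\ell,T)=\begin{cases}\big(0,\ \log^2n,\ C_T\sqrt{\log N}\big)&\text{under Condition 1},\\ \big(2/(q-2),\ \log n,\ C_T(N/\log p)^{1/q}\big)&\text{under Condition 2}.\end{cases}$$

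### 3.1 Consistency in Spectral Norm

**Theorem 1.** *Assume Conditions 3 and 4, and either Condition 1 or Condition 2. With probability at least $1-C(\log n)/p$,*

$$\sum_{k=1}^K\|\hat\Omega^{(k)}-\Omega_0^{(k)}\|_2\le C\sqrt{\frac{\lambda_\Theta^4\,s_*\log p}{n}},\qquad s_*=\min\left\{s,\ \ \ell\lambda_\Theta^\theta(\lambda_\Psi sd)^{\frac{1+\theta}{2+\theta}},\ \ \ell^2d^{2+\theta}\right\}.$$

The probability tends to one in the regime $p\gg n_k$ of Saegusa and Shojaie. Since $s_*\le s$, the rate is never slower than (1).

For a comparison with the other results, suppose that $\lambda_\Theta$ and $\lambda_\Psi$ are bounded, and ignore logarithms. Under Condition 1, the factor $\min\{\sqrt s,d\}$ becomes $\min\{(sd)^{1/4},d\}$. For example, when $s\asymp d^2$, the bounds reviewed in Section 1 give at best $d/\sqrt n$. Theorem 1 gives $d^{3/4}/\sqrt n$ under exponential tails and $d^{3q/(4q-4)}/\sqrt n$ under polynomial tails. The last exponent is below one for every $q>4$.

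The proof first bounds the Frobenius error. This bound and the degree constraint imply that a large spectral error must occur in a direction of small $\ell_1$ norm. Constraint (2) rules out such directions.

### 3.2 Minimax Optimality

Let $\mathcal G(s,d)$ consist of the Gaussian models whose precision matrices have eigenvalues in $[1/2,2]$, and whose graph satisfies $\sum_jd_j\le s$ and $\max_jd_j\le d$. Define $r>0$ by

$$r^2=d\log p+d^2\log\left(1+\sqrt{\frac{s\log p}{d^3}}\right).$$

**Theorem 2.** *Let $s,d$ be positive integers with $2d\le s\le pd$, and let $p$ be sufficiently large.*

*(i) If $n\ge Cs\log^2p$, there is an estimator $\tilde\Omega$, depending on $s$ and $d$, such that*

$$\sup_{\mathcal G(s,d)}P\left(\sum_k\|\tilde\Omega^{(k)}-\Omega_0^{(k)}\|_2>\frac{Cr}{\sqrt n}\right)\le\frac Cp .$$

*(ii) If $d\le p^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$ and $n\ge Cr^2$, every estimator $\tilde\Omega$ satisfies*

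$$\sup_{\mathcal G(s,d)}P\left(\sum_k\|\tilde\Omega^{(k)}-\Omega_0^{(k)}\|_2\ge\frac{cr}{\sqrt n}\right)\ge1-2p^{-\gamma/8}.$$

*This remains true if the $K$ distributions are known to be identical.*

When $d\ge\log p$, the rate has three regimes:

$$r^2\asymp\begin{cases}d\log p,& s\le d\log p,\\ \sqrt{sd\log p},& d\log p\le s\le d^3/\log p,\\ d^2\log(1+s\log p/d^3),& s\ge d^3/\log p.\end{cases}$$

Thus the exponents in Theorem 1 are optimal under Condition 1. The last assertion of Theorem 2 shows that, for fixed $K$, similarity among subpopulations can change only the constant.

### 3.3 Additional Results

A variant of the estimator needs no degree bound, and is consistent at sample sizes that can be far below $\min\{s,d^2\}$. Put $s_0=\max\{1,(\sum_jd_j^2)^{1/2}\}$, so that $s_0\le\sqrt{sd}$.

**Corollary 1.** *Assume Conditions 1 and 3, and $n\ge C\lambda_\Theta^{3/2}\lambda_\Psi^{1/2}s_0\log p\,\log^4n$. Let $\check\Omega$ minimize the sum of squared degrees among all compatible tuples. With probability at least $1-C(\log n)/p$,*

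$$\sum_k\|\check\Omega^{(k)}-\Omega_0^{(k)}\|_2\le C\lambda_\Theta^{7/4}\lambda_\Psi^{1/4}\log^2n\,\sqrt{\frac{s_0\log p}{n}}.$$

## 4 Discussion

Bounds on the edge count and on the degree together give a faster rate than either gives alone. We do not expect the gain to be attainable in polynomial time. The inverse of $I+\beta vv^T$, with $v$ a $k$-sparse unit vector, has $s\le k^2$ and $d\le k$. Our estimators therefore detect the spike once $\beta$ exceeds $k^{3/4}/\sqrt n$ by logarithmic factors. Reductions from the planted clique conjecture place the threshold for efficient tests near $k/\sqrt n$ (Brennan and Bresler, 2019).

Several questions remain. We have not shown that the exponents under Condition 2, or the dependence on $\lambda_\Theta$ and $\lambda_\Psi$, are optimal. The exact logarithmic factors for $n\ll s\log^2p$ are also open, as is the case of growing $K$.

## 5 Appendix: Proofs and Technical Details

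Write $L=\log p$. In the upper bounds $n\ge CL$, so Hoeffding's inequality gives $n_k\ge n\pi_k/2$ for all $k$ with probability at least $1-C/p$. We condition on such labels, fix $k$, and write $\Omega=\Sigma^{-1}$ for $\Omega_0^{(k)}$. Then $N\asymp n$, and $\varepsilon=\sqrt{L/N}\le1$.

### 5.1 Consistency in Spectral Norm

The first lemma adapts the chaining argument of Rudelson and Vershynin (2008), with an empirical $L_q$ norm in place of the maximum norm.

**Lemma 1.** *Assume Condition 3, either tail condition, and $n\ge CL$. Then $\Omega$ is compatible with $S=S^{(k)}$ with probability at least $1-C(\log n)/p$.*

*Proof.* Let $\bar\Sigma=\mathbb EWW^T$. Clipping changes the product of coordinates $i$ and $j$ by at most $|\tilde X_i\tilde X_j|\,1\{|\tilde X_i|\vee|\tilde X_j|>T\}$. The mean of this variable is at most $C/N$ under Condition 1, and at most $CT^{2-q}$ under Condition 2. Hence

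$$\|\bar\Sigma-\Sigma\|_\infty\le C\varepsilon^{2/(1+\theta)}\le C\varepsilon.\tag{3}$$

Products of coordinates of $W$ are sub-exponential under Condition 1. Under Condition 2 they have bounded variance and are bounded by $T^2\le C/\varepsilon$. Bernstein's inequality and (3) give $\|S-\Sigma\|_\infty\le\rho$ with probability at least $1-1/p$.

To prove (2), first suppose that every coordinate of $W$ has $L_q$ norm at most one and is bounded by $(N/L)^{1/q}$, for some $q\ge4$. Put

$$\vartheta=\frac2{q-2},\qquad q'=\frac{2q}{q-2},\qquad \eta=\sqrt q\,\varepsilon\log N .$$

Constants up to (4) are absolute. Define

$$\mathcal T_R=\{x:\|x\|_1\le1,\ x^T\bar\Sigma x\le R^2\},\qquad \Phi=\sup_{x\in\mathcal T_R}|x^T(S-\bar\Sigma)x|.$$

Let $|x|_a=(N^{-1}\sum_l|W_l^Tx|^a)^{1/a}$ and $H=\max_j|e_j|_q$. The bound $e^u\le1+(e-1)u$ on $[0,1]$ gives $\mathbb Ee^{LH^q}\le pe^{(e-1)L}$. Thus $\mathbb EH^2\le e$ by Jensen's inequality.

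Hölder's inequality gives $|x|_{q'}\le|x|_2^{1-\vartheta}|x|_q^\vartheta$. For $x,y\in\mathcal T_R$, the empirical $L_2$ distance between $(W^Tx)^2$ and $(W^Ty)^2$ is therefore at most

$$|x+y|_{q'}|x-y|_q\le2H^\vartheta(R^2+\Phi)^{(1-\vartheta)/2}|x-y|_q .$$

We bound covering numbers by Maurey's method. Each point of the unit $\ell_1$ ball is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_p\}$. By symmetrization and Khintchine's inequality, an average of $m$ independent copies is at expected $|\cdot|_q$ distance at most $2H\sqrt{q/m}$ from that point. There are at most $(2p+1)^m$ such averages. The metric entropy at radius $u\le H$ is thus at most $CqH^2L/u^2$.

Now symmetrize $\Phi$, and apply Dudley's entropy bound conditionally on the data, truncated at $u=H/\sqrt N$. With Hölder's inequality this gives

$$\mathbb E\Phi\le C\eta\,\mathbb E\big[H^{1+\vartheta}(R^2+\Phi)^{(1-\vartheta)/2}\big]\le C\eta\,(R^2+\mathbb E\Phi)^{(1-\vartheta)/2}.$$

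Hence $\mathbb E\Phi\le C(\eta R^{1-\vartheta}+\eta^{2/(1+\vartheta)})$.

For functions bounded by $B$ with variance at most $\sigma^2$, Talagrand's inequality states that $\Phi\le2\mathbb E\Phi+C\sigma\varepsilon+CB\varepsilon^2$ with probability at least $1-e^{-L}$ (Boucheron et al., 2013, Chapter 12). Here we may take $\sigma=R^{1-\vartheta}$, by the population version of the Hölder bound above, and $B\varepsilon^2=\varepsilon^{2/(1+\vartheta)}$. So $\Phi$ obeys the same bound as its mean.

Take a union bound over $R=2^{-i}$, $0\le i\le\lceil\log_2N\rceil$. At the smallest radius the term $\eta^{2/(1+\vartheta)}$ dominates. By homogeneity, with probability at least $1-C(\log N)/p$, for all $x$ and $\delta\in(0,1]$,

$$\begin{aligned}|x^T(S-\bar\Sigma)x|&\le C\eta\|x\|_1^{1+\vartheta}(x^T\bar\Sigma x)^{(1-\vartheta)/2}+C\eta^{2/(1+\vartheta)}\|x\|_1^2\\&\le\delta\big\{x^T\bar\Sigma x+(C\eta/\delta)^{2/(1+\vartheta)}\|x\|_1^2\big\}.\end{aligned}\tag{4}$$

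The second line uses the weighted arithmetic-geometric mean inequality.

Under Condition 2, apply (4) to $W/C_T$. Under Condition 1, apply it to $W/T$ with $q=\log N$, and note that

$$T^2(C\eta/\delta)^{2-4/q}\le T^2N^{2/q}(C\eta/\delta)^2\le C(\varepsilon\log^2N/\delta)^2 .$$

In both cases (3) lets us replace $\bar\Sigma$ by $\Sigma$, which gives (2) for large $C_\rho$. ∎

The next lemma is deterministic. Let $\Omega=\Sigma^{-1}$ and $\Omega'=(\Sigma')^{-1}$ be compatible with the same $S$, and put $D=\Omega'-\Omega$. Let $M\ge1\vee\|\Omega\|_2$ and $M'\ge\|\Sigma\|_2$. Let $J_j$ be the union of the supports of $\Omega_j$ and $\Omega'_j$, and set

$$m_j=|J_j|,\qquad U=\{j:m_j>1\},\qquad \bar s=1\vee\sum_{j\in U}m_j .$$

Both matrices are block diagonal, with one block $U$ and otherwise blocks of size one.

**Lemma 2.**

*(i) If $4M\rho\sqrt{\bar s}\le1$, then $\|D_{UU}\|_F\le4M^2\rho\sqrt{\bar s}$, and $|D_{jj}|\le4M^2\rho$ for $j\notin U$.*

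*(ii) If $\delta_j=\ell\rho(Mm_j)^{(1+\theta)/2}\le1/16$, then $\|D_j\|\le16M\delta_j$.*

*(iii) Define $z\ge0$ by $z^{2+\theta}=8\ell\rho\,(M'\sum_{j\in U}m_j\|D_j\|^2)^{(1+\theta)/2}$. If $z\le1/2$, then $\|D_{UU}\|_2\le2Mz$.*

*Proof.* Put $E=\Sigma-\Sigma'$, so that $\|E\|_\infty\le2\rho$. Add the two instances of (2), and use $x^T\Sigma'x\le x^T\Sigma x+|x^TEx|$. For $\delta\le1/2$ we obtain

$$|x^TEx|\le4\delta\big\{x^T\Sigma x+(\ell\rho/\delta)^{2/(1+\theta)}\|x\|_1^2\big\}.\tag{5}$$

(i) Restrict all matrices to $U$. Let $\mu_i>-1$ be the eigenvalues of $\Sigma^{1/2}D\Sigma^{1/2}$, and let $F^2=\sum_i\mu_i^2$. Then $\|D\|_F\le MF$. Since $D$ has at most $\bar s$ nonzero entries,

$$\frac{F^2}{1+F}\le\sum_i\frac{\mu_i^2}{1+\mu_i}=\operatorname{tr}(DE)\le2\rho\sqrt{\bar s}\,MF .$$

As $2M\rho\sqrt{\bar s}\le1/2$, this gives $F\le4M\rho\sqrt{\bar s}$. The same argument applies to each block of size one.

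(ii) Write $\|x\|_\Sigma^2=x^T\Sigma x$. If $x$ is supported on $J_j$, then $\|x\|_1^2\le Mm_j\|x\|_\Sigma^2$, so (5) gives $|x^TEx|\le8\delta_j\|x\|_\Sigma^2$. Because $E$ is symmetric, the corresponding bilinear bound holds on this subspace. Now $\Sigma D_j=E\Omega'_j$ and $\|\Omega_j\|_\Sigma^2=\Omega_{jj}\le M$. Therefore

$$\|D_j\|_\Sigma^2=D_j^TE\Omega_j'\le8\delta_j\|D_j\|_\Sigma\big(\sqrt M+\|D_j\|_\Sigma\big).$$

It follows that $\|D_j\|\le\sqrt M\|D_j\|_\Sigma\le16M\delta_j$.

(iii) Restrict again to $U$, and let $\mu$ be the $\mu_i$ of largest modulus. We may assume $\mu\ne0$. Choose $x$ with $D\Sigma x=\mu x$ and $x^T\Sigma x=1$. Then $\Sigma x=(1+\mu)\Sigma'x$, so

$$|x^TEx|=\frac{|\mu|}{1+\mu}\ge\nu:=\frac{|\mu|}{1+|\mu|}.$$

Taking $\delta=\nu/8$ in (5) yields $\nu\le8\ell\rho\|x\|_1^{1+\theta}$. On the other hand, $\|\Sigma x\|^2\le M'$, and hence

$$\nu\|x\|_1\le\|D\Sigma x\|_1\le\sum_j|(\Sigma x)_j|\sqrt{m_j}\,\|D_j\|\le\Big(M'\sum_jm_j\|D_j\|^2\Big)^{1/2}.$$

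Combining the two bounds gives $\nu\le z$. Thus $|\mu|\le2z$, and $\|D\|_2\le M|\mu|\le2Mz$. ∎

*Proof of Theorem 1.* On the event of Lemma 1 for all $k$, the true tuple is feasible, so $\hat\Omega$ has no more edges than the truth. Apply Lemma 2 with $\Omega'=\hat\Omega^{(k)}$, $M=C\lambda_\Theta$ and $M'=C\lambda_\Psi$. We have $\bar s\le4s$ and $m_j\le3d$. Part (i) and Condition 4 give $\|D_{UU}\|_F\le8M^2\rho\sqrt s$, and bound the other blocks by $4M^2\rho$. This proves the theorem if $s_*=s$.

Call the other two terms in the minimum $s_2$ and $s_3$. The Frobenius bound gives $\sum_{j\in U}m_j\|D_j\|^2\le CM^4\rho^2sd$. Therefore

$$z^2\le C\rho^2\ell\,(M^4M'sd)^{(1+\theta)/(2+\theta)}\le CM^2\rho^2s_2 .$$

If $s_2\le s$, then $z\le1/2$ by Condition 4, and part (iii) gives $\|D\|_2\le CM^2\rho\sqrt{s_2}$.

Finally, $\delta_j\le CM\rho\sqrt{s_3/d}$. If $s_3\le s$, part (ii) applies to every column. By symmetry of $D$,

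$$\|D\|_2\le\max_j\|D_j\|_1\le\sqrt{3d}\max_j\|D_j\|\le CM^2\rho\sqrt{s_3}.$$

Summing over $k$ completes the proof. ∎

*Proof of Corollary 1.* Let $d'_j$ be the degrees of $\check\Omega$. On $U$ we have $m_j\le2(d_j+d'_j)$. On the event of Lemma 1, minimality then gives $\sum_{j\in U}m_j^2\le16s_0^2$, and so $m_j\le4s_0$ for all $j$. By the sample size assumption, Lemma 2(ii) applies and gives $\|D_j\|\le16M^{3/2}\ell\rho\sqrt{m_j}$. This bounds the blocks of size one. It also gives $z^2\le C(\ell\rho)^2M^{3/2}(M')^{1/2}s_0\le1/4$. Now apply Lemma 2(iii). ∎

### 5.2 The Minimax Upper Bound

We correct a pilot estimator using the de-biased statistic of Janková and van de Geer (2018). Each quadratic form $v^T\Omega v$ is estimated by thresholding below the universal level, as is done for linear functionals by Collier et al. (2017). Here the thresholds depend on the coordinates of $v$. Grouping these coordinates by magnitude is a device of Friedman et al. (1989).

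*Proof of Theorem 2(i).* We treat each subpopulation separately, and write $\mathcal G_1$ for the class of precision matrices with $K=1$. Split the unclipped differences into three batches of size $N\asymp n$, with second moment matrices $S_1,S_2,S_3$. Note that

$$r^2\ge dL,\qquad r^2\ge c\min\{d^2,\sqrt{sdL}\}.\tag{6}$$

We use the following Gaussian Hanson–Wright inequality. Let $Z=\sqrt N(\hat\Gamma-\Gamma)$, where $\hat\Gamma$ is the second moment matrix of $N$ independent $\mathcal N(0,\Gamma)$ vectors and $\|\Gamma\|_2\le8$. For fixed symmetric $B$ and $t>0$,

$$P\big\{\operatorname{tr}(BZ)>C(\|B\|_F\sqrt t+\|B\|_2t/\sqrt N)\big\}\le e^{-t}.\tag{7}$$

A union bound over nets of spheres then shows that, with probability at least $1-C/p$,

$$\|Z_{II}\|_2\le C\sqrt{|I|L}\quad\text{whenever }|I|\le2N/L.\tag{8}$$

**Step 1: the pilot.** Sort the coordinates of $x$ by magnitude, and split them into blocks of size $m\le N/L$. The Euclidean norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt m$. So (8) gives

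$$|x^T(S_1-\Sigma)x|\le C_1\sqrt m\,\varepsilon\,(x^T\Sigma x+\|x\|_1^2/m),$$

with $C_1\ge1$. Take $m=\lfloor\delta^2/(C_1\varepsilon)^2\rfloor$ if $\delta\ge C_1\varepsilon$, and use the entrywise bound otherwise. This shows that $\Omega$ is compatible with $S_1$ for $\theta=0$, $\ell=1$ and $\rho=C\varepsilon$.

Let $A$ be any compatible member of $\mathcal G_1$, and put $D=A-\Omega$. The proof of Theorem 1 and (6) give

$$\|D\|_2^2\le C\min\{s,r^2\}\varepsilon^2,\qquad \|D_j\|^2\le Cd\varepsilon^2,\qquad \sum_{j\in I}\|D_j\|^2\le Cs\varepsilon^2\quad(|I|\le2s).$$

Condition on such an $A$. Put $\Delta=\sqrt ND$ and $R=\sqrt ND\Sigma D$. Since $N\ge sL^2$,

$$|\Delta_{jj}|\le Cr,\qquad\|R_j\|^2\le Cd,\qquad\|R_{II}\|_F\le Cr\quad(|I|\le2s).\tag{9}$$

Because $A\Sigma A=A+D+D\Sigma D$, we have

$$Y:=\sqrt N(AS_2A-A)=\Delta+R+Z,\qquad Y':=\sqrt N(AS_3A-A)=\Delta+R+Z',$$

where $Z$ and $Z'$ are independent and satisfy (7).

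Write $i\sim j$ if $i\ne j$ and $\Delta_{ij}\ne0$. The degrees $f_i$ of this graph satisfy $f_i\le2d$ and $\sum_if_i^2\le4sd$. By (7) and a net of the unit sphere in $\mathbb R^{f_i}$, with probability at least $1-C/p$,

$$\sum_{j\sim i}Z_{ij}^2\le C(f_i+L)\quad\text{for all }i.\tag{10}$$

**Step 2: the estimator.** Let $\mathcal V$ consist of the nonzero vectors of norm at most one with at most $2s$ nonzero entries, each of the form $\pm(7/8)^l$, $l\in\{0,1,\dots\}$, and of magnitude at least $1/(16\sqrt s)$. For large $p$, at most $p^{2m}$ members have exactly $m$ nonzero entries.

Rounding magnitudes down and deleting small entries moves a $2s$-sparse unit vector by at most $1/4$. Hence, for symmetric $B$,

$$\|B_{II}\|_2\le2\max_{v\in\mathcal V}|v^TBv|\qquad(|I|\le2s).\tag{11}$$

Set $b_0=\sqrt L/r$. For $v\in\mathcal V$ and distinct $i,j$ in its support, let $a_{ij}=|v_i|\vee|v_j|$ and $b_{ij}=|v_i|\wedge|v_j|$. If $b_{ij}\ge b_0$, put $\chi_{ij}=1$. Otherwise, with a large constant $C_0$, put

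$$w_{ij}=\frac{Lb_0^2a_{ij}^2}{b_{ij}^2},\qquad\tau_{ij}^2=C_0\Big\{\log\frac{eb_0}{b_{ij}}+w_{ij}\Big\},\qquad\chi_{ij}=1\{|Y_{ij}|>2\tau_{ij}\}.$$

Define $\hat Q(v)=\sum_{i\ne j}v_iv_j\chi_{ij}Y'_{ij}$, and let

$$\tilde\Omega\in\operatorname*{arg\,min}_{\Omega'\in\mathcal G_1}\ \max_{v\in\mathcal V}\big|\sqrt N\,v^T(A-\Omega')v-\hat Q(v)\big|.$$

The matrix $\tilde\Omega-\Omega$ is block diagonal, with blocks of size at most $2s$. By (11), it suffices to show that $|\hat Q(v)-v^T\Delta v|\le Cr$ on $\mathcal V$.

By (9), the diagonal of $\Delta$ contributes at most $Cr$, and $\sum_{i,j}|v_iv_jR_{ij}|\le Cr$. It remains to bound

$$\mathrm I=\sum_{i\sim j}|v_iv_j|(1-\chi_{ij})|\Delta_{ij}|,\qquad\mathrm{II}=\Big|\sum_{i\ne j}v_iv_j\chi_{ij}Z'_{ij}\Big|.$$

**Step 3: the omitted entries.** If $\chi_{ij}=0$, then $|\Delta_{ij}|\le2\tau_{ij}+|Z_{ij}|+|R_{ij}|$. Thus

$$\mathrm I\le Cr+C\sum|v_iv_j|\Big\{\sqrt{w_{ij}}+|Z_{ij}|+\sqrt{\log(eb_0/|v_j|)}\Big\},$$

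where the sum is over $i\sim j$ with $0<|v_j|\le|v_i|$ and $|v_j|<b_0$. We bound the three terms in turn.

The first summand equals $(L/r)v_i^2$. Its total is at most $2dL/r\le2r$.

For the second, put $g_i^2=\sum_{j\sim i,\,|v_j|<b_0}v_j^2$. Then $\sum_ig_i^2\le2d$ and $g_i^2\le f_ib_0^2$. By (6),

$$\sum_if_ig_i^2\le4\min\{d^2,sdL/r^2\}\le Cr^2 .$$

By (10) and Cauchy–Schwarz, the total is at most $C\{\sum_ig_i^2(f_i+L)\}^{1/2}\le Cr$.

For the third, put $y_j=\sum_{i\sim j}|v_i|$, so that $\|y\|\le2d$ and $\|y\|_1\le2\sqrt{sd}$. Let $u=\min\{1,d^2/\sqrt{sdL}\}$. The function $t\sqrt{\log(e/t)}$ increases on $(0,1]$. Splitting the sum at $|v_j|=ub_0$ therefore bounds it by

$$2\big(ub_0\sqrt{sd}+d\,1\{u<1\}\big)\sqrt{\log(e/u)}.$$

If $u=1$, this equals $2\sqrt{sdL}/r\le Cr$. If $u<1$, then $d\le Cr$ by (6), and the bound equals $2(d^2/r+d)\sqrt{\log(e/u)}\le Cd\sqrt{\log(1+1/u)}\le Cr$. Hence $\mathrm I\le Cr$.

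**Step 4: exceedances of the noise.** Let $b<b_0$ be a magnitude occurring in $v$. Let $v^b\in\mathcal V$ retain the entries of magnitude at least $b$, and let $k_b$ be their number. Let $\mathcal P_b$ be the set of unordered pairs with $b_{ij}=b$. This set and its thresholds depend only on $v^b$. We claim that, with probability at least $1-C/p$,

$$\sum_{\mathcal P_b}w_{ij}1\{|Z_{ij}|>\tau_{ij}\}\le5k_bL\quad\text{for all }v,b.\tag{12}$$

Let $\mathcal E$ be the event (8) for $Z$. On $\mathcal E$ we have $\|Z_{II}\|_2\le\sqrt N$ for $|I|\le2s$. Fix $v^b$ and a nonempty set $F\subset\mathcal P_b$. Let $B$ be symmetric, with entries $\pm\tau_{ij}$ on $F$ and zeros elsewhere. If each $Z_{ij}$ on $F$ exceeds its threshold with the chosen sign, then $\operatorname{tr}(BZ)\ge\|B\|_F^2$.

Write $B=B_1+B_2$, where $B_1$ is the spectral part with eigenvalues of modulus above $2\sqrt N$. The nuclear norm of $B_1$ is at most $\|B\|_F^2/(2\sqrt N)$. On $\mathcal E$, the exceedances thus force $\operatorname{tr}(B_2Z)\ge\|B\|_F^2/2$. By (7), this has probability at most $e^{-c\|B\|_F^2}$. Summing over signs and taking $C_0$ large,

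$$P\big(\mathcal E,\ |Z_{ij}|>\tau_{ij}\text{ on }F\big)\le\prod_F2e^{-c\tau_{ij}^2}\le\prod_F(b/b_0)^2e^{-w_{ij}}.$$

Let $X$ be the left side of (12). Following Panconesi and Srinivasan (1997), expand $e^X=\prod\big(1+(e^{w_{ij}}-1)1\{|Z_{ij}|>\tau_{ij}\}\big)$ over subsets. This gives

$$\mathbb E[1_{\mathcal E}e^X]\le\prod_{\mathcal P_b}\big\{1+(b/b_0)^2w_{ij}\big\}\le\exp\Big(L\sum_{\mathcal P_b}a_{ij}^2\Big)\le e^{k_bL}.$$

Markov's inequality and a union bound over $v^b$ prove (12).

**Step 5: the retained noise.** The pairs with $b_{ij}\ge b_0$ form the off-diagonal part of a block of size at most $b_0^{-2}=r^2/L$. By (8) for $Z'$, they contribute at most $Cr$ to $\mathrm{II}$.

For $b<b_0$, put $V_b=b^2\sum_{\mathcal P_b}\chi_{ij}a_{ij}^2$. Condition on $Y$, apply (7) to $Z'$ with $t=4k_bL\le N$, and take a union bound over $v^b$. With probability at least $1-C/p$, every $\mathcal P_b$ contributes at most $C\sqrt{V_bk_bL}$.

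Let $\mathcal H$ be the graph of pairs with $\Delta_{ij}\ne0$ or $|R_{ij}|>1$. By (9), its degrees are at most $Cd$. Hence $h_b=\sum_{\mathcal P_b\cap\mathcal H}a_{ij}^2$ satisfies $\sum_bh_b\le Cd$. For a pair in $\mathcal P_b$ outside $\mathcal H$, the equality $\chi_{ij}=1$ implies $|Z_{ij}|>\tau_{ij}$. So (12) gives $V_b\le5k_bb^4/b_0^2+b^2h_b$.

The magnitudes form a geometric sequence, so $\sum_bk_bb^2\le\sum_j\sum_{b\le|v_j|}b^2\le C$. Consequently,

$$\sum_b\sqrt{V_bk_bL}\le Cr\sum_bk_bb^2+\sqrt L\Big(\sum_bk_bb^2\Big)^{1/2}\Big(\sum_bh_b\Big)^{1/2}\le Cr .$$

Thus $\mathrm{II}\le Cr$, which completes the proof. ∎

### 5.3 The Minimax Lower Bound

As in Cai and Zhou (2012), we compare mixtures for one part of the matrix while conditioning on the rest. The gain in the logarithm comes from hiding the locations of the nonzero rows.

*Proof of Theorem 2(ii).* Give all subpopulations the same law $\mathcal N(0,\Omega)$. It suffices to bound the error of one estimator $\tilde\Omega$ of $\Omega$ from $n$ observations.

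**Step 1: parameters.** Put $a=\lfloor\min\{s/(2d),p^{1-\gamma}\}\rfloor$ and $\kappa=\gamma/68$. We use two choices of $(t,h,\nu)$:

- (A) $t=h=1$ and $\nu=\kappa L$.
- (B) If $a\ge L$, take $t=\min\{d,\lfloor\sqrt{aL}\rfloor\}$, $h=\lfloor a/t\rfloor$ and $\nu=\kappa\log(1+aL/t^2)$.

In case (A), $dt\nu\asymp dL$. In case (B),

$$dt\nu\asymp d^2\log(1+\sqrt{aL}/d)\asymp d^2\log(1+\sqrt{sL/d^3}).$$

For the last relation, either $a\asymp s/d$, or $a\asymp p^{1-\gamma}$ and both sides are of order $d^2L$. If $a<L$, then $s\le4dL$ and $r^2\asymp dL$.

We may therefore fix a choice with $dt\nu\asymp r^2$. Set $\mu=\sqrt{\nu/n}$. Since $n\ge Cr^2$, we have $dt\mu^2\le1/16$.

**Step 2: the prior.** Take $t$ blocks of $h$ vertices, called hubs. From the other vertices, take $g=\lceil hd/2\rceil$ groups of $Q=\lfloor p/(2g)\rfloor$ vertices. Here $th\le a\le p/2$. In case (A), $g\le d$. In case (B), $g\le ad/t\le\max\{a,4d^2\}$. Hence $Q\ge p^{\gamma/2}$ for large $p$.

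A configuration selects one active vertex in each group and joins it to one hub in each block, with no hub used more than $d$ times. Such configurations exist because $g\le hd$. Draw one uniformly, and let $\Omega$ be the identity plus $\mu$ times its adjacency matrix. All degrees are at most $d$, and their sum is $2gt\le s$. Also $\|\Omega-I\|_2\le\mu\sqrt{dt}\le1/4$. The model therefore belongs to $\mathcal G(s,d)$.

Fix a group and condition on the choices of all other groups. Fewer than $h/2$ hubs in each block have been used $d$ times. Thus the hubs of the fixed group are chosen independently across blocks, each with probability at most $2/h$. Its active vertex is uniform and independent of these hubs.

**Step 3: the divergence.** Let $P_0$ be the law of the sample when the edges of the fixed group are removed. Let $P_j$ be the law when $j$ is its active vertex, averaged over its hub set.

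Under $P_0$, the covariance matrix of the hubs is $\Lambda=(I-\mu^2BB^T)^{-1}$, where $B$ is the incidence matrix between hubs and the other active vertices. The row sums of $\mu^2BB^T$ are at most $dt\mu^2\le1/16$. By the Neumann series, $\Lambda$ has nonnegative entries and row sums at most 2.

For two hub sets $H,H'$, put

$$x=\mu^21_H^T\Lambda1_H,\qquad x'=\mu^21_{H'}^T\Lambda1_{H'},\qquad y=\mu^21_H^T\Lambda1_{H'}.$$

All three lie in $[0,2t\mu^2]\subset[0,1/8]$. Let $\phi_H,\phi_{H'},\phi_0$ be the corresponding densities of one observation. Gaussian integration and the Schur complement formula give

$$\int\frac{\phi_H\phi_{H'}}{\phi_0}=\left\{\frac{(1-x)(1-x')}{1-x-x'-2y}\right\}^{1/2}\le e^{2y+xx'}.$$

We have $nxx'\le4\nu t^2\mu^2\le\nu/4\le\kappa L$. In case (A), $2ny\le4\kappa L$.

In case (B), the vector $\Lambda1_H$ has entries in $[0,2]$, with sum at most $2t$. Convexity of the exponential and independence across blocks yield

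$$\mathbb E_{H'}e^{2ny}\le\exp\{(2t/h)(e^{4\nu}-1)\}\le e^{16\kappa L}.$$

Here we used $h\ge a/(2t)$ and $(1+u)^{4\kappa}-1\le4\kappa u$. In both cases,

$$\int\frac{(dP_j)^2}{dP_0}\le p^{17\kappa}=p^{\gamma/4}.$$

By Cauchy–Schwarz, any guess $\hat\jmath$ of the active vertex is correct with probability

$$\frac1Q\sum_jP_j(\hat\jmath=j)\le\frac1Q\sum_j\sqrt{p^{\gamma/4}P_0(\hat\jmath=j)}\le\sqrt{p^{\gamma/4}/Q}\le p^{-\gamma/8}.\tag{13}$$

**Step 4: the loss.** Let $u$ be the positive unit vector that is constant on the hubs and zero elsewhere. Within each group, $\Omega u$ equals $\mu\sqrt{t/h}$ at the active vertex and zero at the others. Guess the active vertex by maximizing $\tilde\Omega u$ over the group. A wrong guess contributes at least $\mu^2t/(2h)$ to $\|(\tilde\Omega-\Omega)u\|^2$.

By (13) and Markov's inequality, at least $g/2$ guesses are wrong with probability at least $1-2p^{-\gamma/8}$. On this event,

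$$\|\tilde\Omega-\Omega\|_2^2\ge\frac{g\mu^2t}{4h}\ge\frac{dt\nu}{8n}\ge\frac{cr^2}{n}.$$

The supremum over $\mathcal G(s,d)$ is at least the prior average, and the result follows. ∎
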